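# Multi-View Causal Discovery under General Confounding: Identifiability and the Number of Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden confounders are a main obstacle to causal discovery. For linear models with dependent disturbances, non-Gaussianity leads to a complete identifiability criterion, whereas criteria based on covariances remain incomplete. Correlation between paired views was recently shown to substitute for non-Gaussianity when there is no confounding. Here, we show that it does so under general confounding, and we determine how many views this takes. To every acyclic mixed graph we attach an integer $\mu$, computed by maximum flow. With more than $\mu$ views, covariances generically leave exactly the same ambiguity in the causal coefficients as non-Gaussianity does. With fewer views they leave strictly more, and with exactly $\mu$ views both outcomes occur. In particular, a second view identifies the coefficients of every acyclic graph on which the half-trek criterion is inconclusive. We also identify the graph itself, within a class that allows direct effects between confounded variables. For bow-free graphs, two views are enough.

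## 1 Introduction

Causal discovery aims to learn, from passive observations, which variables act on which and how strongly. Real data rarely contain all the relevant variables, and an unmeasured common cause makes the disturbances of a structural equation model (SEM) dependent. The first question is then *identifiability*: does the distribution of the data still determine the causal coefficients?

For linear models and second-order statistics (SOS), no complete graphical answer is known. The half-trek criterion of Foygel et al. (2012) gives a sufficient condition and a necessary condition, with a gap between them. *Non-Gaussianity* changes the picture. Tramontano et al. (2024) obtained a complete criterion, which allows any number of confounders acting nonlinearly.

Heurtebise et al. (2025) proposed a different source of information. In their Linear Multi-View Acyclic Model (LiMVAM), several *paired views* of a system are recorded, and correlations between views take over the role of non-Gaussianity. Their theory excludes confounding between variables, and a suitable pair of views then suffices to orient an edge. This leaves open whether views can replace non-Gaussianity in confounded systems, and what further views contribute.

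Here, we answer both questions for all acyclic mixed graphs. Our contributions are the following.

1. We prove that multi-view SOS and non-Gaussianity have *the same identifying power* for the causal coefficients. The number of views required is bounded in terms of the degrees of the graph, whatever the number of variables.
2. We determine this *number of views up to one* for every graph, in polynomial time. Both remaining values occur.
3. As a special case, we show that *a second view closes the gap* in the half-trek criterion.
4. We prove that the *graph is identifiable*, including its confounded pairs, within a class that contains all bow-free graphs and many graphs with bows.

## 2 Background

**Mixed graphs.** A mixed graph $G$ on $[p]=\{1,\dots,p\}$ has a set $D$ of directed edges and a set $H$ of bidirected edges. The directed part is always acyclic. Unless stated otherwise, nodes are numbered so that $q\to j$ implies $q<j$. The parents of $j$ are $\mathrm{pa}(j)$. A *bow* is a pair joined by both kinds of edge. We write

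$$N(j)=\{j\}\cup\{k: k\leftrightarrow j\},\qquad a\preceq j \iff N(a)\subseteq N(j).$$

A pair $\{j,k\}$ with $k\notin N(j)$ is *unconfounded*. A property is *generic* if it holds outside the zero set of a non-zero polynomial in the parameters.

**Identifiability from one covariance matrix.** Let $x=Bx+e$, where $B_{jq}=0$ unless $q\to j$, and where the disturbances of unconfounded pairs are uncorrelated. Bow-free graphs have generically identifiable coefficients (Brito and Pearl, 2002). For other graphs, the half-trek criterion looks for instruments among the variables that are unconfounded with a given node. We recall its necessary condition in Section 4.2.

**Identifiability from non-Gaussianity.** Put $A=(I-B)^{-1}$. A candidate matrix $\tilde B$, supported on $D$, has residuals $Ue$ with $U=(I-\tilde B)A$. Tramontano et al. (2024) assume that the disturbances have the independences encoded by $H$ and satisfy a non-Gaussianity condition of Darmois–Skitovich type. Their Lemma 3.3 shows that $\tilde B$ is then compatible with the distribution of $x$ exactly when

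$$U_{ja}=0\quad\text{whenever } a\not\preceq j. \tag{1}$$

This is our benchmark. Our proofs do not use their result.

## 3 A Multi-View Model with Confounding

**Model definition.** We observe $m$ paired views,

$$x^i=B^ix^i+e^i,\qquad i\in[m].$$

Each view has its own coefficients $B^i$, supported on $D$. The disturbances have a positive definite joint covariance $\Omega$, subject only to

$$\Omega^{ii'}_{jk}:=\mathrm{cov}(e^i_j,e^{i'}_k)=0\quad\text{for all } i,i' \text{ and all } k\notin N(j). \tag{2}$$

We call a symmetric matrix with these zeros *admissible*. Let $B$ and $A$ now denote the block-diagonal matrices with blocks $B^i$ and $A^i=(I-B^i)^{-1}$. With $\theta=(B,\Omega)$, the observed covariance is

$$\Sigma=\Phi(\theta)=A\Omega A^\top .$$

**Model assumptions.** When $H$ is empty, (2) is the covariance structure on which the LiMVAM criteria rely. A bidirected edge allows arbitrary covariance between two disturbances, within and across views. We do not restrict the number of confounders or the way they enter the disturbances, which may be Gaussian.

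Our results hold for generic $\theta$. This is the counterpart of the diversity assumption of Heurtebise et al. (2025). It excludes, for instance, independent views.

**Compatible coefficients.** Let $\mathcal F(\theta)$ be the set of all $\tilde B=(\tilde B^1,\dots,\tilde B^m)$, supported on $D$, for which $(I-\tilde B)\Sigma(I-\tilde B)^\top$ is admissible. These are the coefficients that SOS cannot rule out.

Let $\mathcal F_{\mathrm{NG}}(\theta)$ be the affine space of those $\tilde B$ that satisfy (1) in every view. These are the coefficients that non-Gaussianity, applied to each view, would not rule out.

We always have $\mathcal F_{\mathrm{NG}}\subseteq\mathcal F$. Indeed, if $a\preceq j$, $b\preceq k$ and $a\in N(b)$, then $a\in N(k)$, so $k\in N(a)\subseteq N(j)$. Hence (1) makes $U\Omega U^\top$ admissible.

## 4 Identifiability of the causal coefficients

### 4.1 Views as instruments

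Consider an outcome $y$ with $c$ parents $t_1,\dots,t_c$, and one further variable $z$. There are no other directed edges, and every pair is confounded except $\{z,y\}$. For each view $i$,

$$\mathrm{cov}(y^i,z^{i'})=\sum_{r=1}^c B^i_{y t_r}\,\mathrm{cov}(t_r^i,z^{i'}),\qquad i'\in[m]. \tag{3}$$

This system generically has a unique solution exactly when $m\ge c$. A single unconfounded pair thus supplies $m$ instruments.

In a general graph, the instrument is a disturbance that itself depends on unknown coefficients. The equations become bilinear, and the two ends of a pair compete for them.

### 4.2 Counting views by maximum flow

A *route* consists of a target $j$, a node $k\notin N(j)$, and a directed path from a node of $N(k)$ to a parent of $j$. The path may be a single node. We say that the route *uses* the pair $\{j,k\}$. A *$c$-routing* is a set of routes such that:

1. routes with the same target have node-disjoint paths;
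2. each unconfounded pair is used at most $c$ times, counting both targets together.

Let $f(c)$ be the largest size of a $c$-routing, and define

$$\mu=\mu(G)=\min\{c\ge 0: f(c)=f(\infty)\}.$$

The value $f(c)$ is a maximum flow in the following network.

- For each target $j$, take a copy of the directed graph on the nodes $a<j$. Its nodes $(j,a)$ have capacity one.
- Join the source to each unconfounded pair by an arc of capacity $c$.
- Join the pair $\{j,k\}$ to the nodes $(j,a)$ with $a\in N(k)$, and to the nodes $(k,b)$ with $b\in N(j)$.
- Join $(j,q)$ to the sink for each $q\in\mathrm{pa}(j)$.

A pair is used at most $\min(|\mathrm{pa}(j)|,|N(k)|)$ times with target $j$. If $d$ is the largest in-degree and $h$ the largest bidirected degree, it follows that

$$\mu\le 2\min(d,h+1). \tag{4}$$

In particular, $\mu$ is computable in polynomial time.

The two ends of this scale are known criteria. The equality $f(1)=|D|$ restates the necessary half-trek condition of Foygel et al. (2012, Theorem 2). At the other end, put

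$$R_j=\bigcup_{k\notin N(j)}N(k)=\{a:a\not\preceq j\},$$

and let $r_j$ be the largest number of disjoint paths from $R_j$ to $\mathrm{pa}(j)$. Then $f(\infty)=\sum_j r_j$. The equality $f(\infty)=|D|$ is the criterion of Tramontano et al. (2024, Theorem 3.8).

### 4.3 General identifiability using second-order statistics

**Theorem 1 (Number of views).** *Let $G$ be an acyclic mixed graph and let $m\ge1$. For generic $\theta$:*

*(a) We have $\dim\mathcal F_{\mathrm{NG}}=m\,(|D|-f(\infty))$ and*

$$m\,(|D|-f(m))\;\le\;\dim\mathcal F\;\le\; m\,(|D|-f(m-1)).$$

*(b) If $m<\mu$, then $\dim \mathcal F>\dim\mathcal F_{\mathrm{NG}}$.*

*(c) If $m>\mu$, then $\mathcal F=\mathcal F_{\mathrm{NG}}$.*

Part (c) is global: it also excludes isolated solutions far from the true coefficients.

**Corollary 2 (Identifiability of the coefficients).**

*(i) Let $m>\mu$. The coefficient $B^i_{jq}$ is generically identifiable from SOS exactly when it is so in the non-Gaussian model. This happens when every system of $r_j$ disjoint paths from $R_j$ to $\mathrm{pa}(j)$ has a path ending at $q$. Otherwise, SOS do not identify it for any number of views.*

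*(ii) If $f(\infty)=|D|$, the smallest number of views that generically identifies all coefficients is $\mu$ or $\mu+1$.*

*(iii) If $G$ satisfies the necessary half-trek condition, two views generically identify all coefficients.*

The case $m=\mu$ cannot be added to either side of the theorem.

**Proposition 3 (Sharpness).** *For every $c\ge1$ there are two graphs with $f(\infty)=|D|$ and $\mu=c$ that behave differently with $c$ views. Generically, $\mathcal F$ is a single point for the first and infinite for the second.*

The proofs are in Appendices B–D. The lower bound on the number of views comes from counting: each unconfounded pair gives $m^2$ equations, and each directed edge gives $m$ unknowns. The difficulty lies in the converse, because the equations share entries of $\Omega$ and may be dependent.

We split the equations of each pair into $m$ layers. We then rescale $\Omega$ so that the two ends of the pair rank these layers in opposite orders. When $m>\mu$, a spare layer separates the layers that they use, and a minor of the Jacobian acquires a leading term that cannot cancel. The same construction leaves some equations redundant, and this redundancy gives global uniqueness.

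## 5 Identifiability of the graph

We now treat the graph and its causal ordering as unknown. The complete bidirected graph fits every covariance matrix, so some form of parsimony is necessary. We compare graphs by their number of parameters, which is $m|D|+m^2|H|$ plus a common constant.

Call $G$ *unnested* if no directed edge joins two nodes that are comparable under $\preceq$. Distinct comparable nodes are confounded, so every bow-free graph is unnested. Let $\mathcal G_m$ consist of the bow-free graphs and the unnested graphs with $\mu\le m-2$, with any causal ordering. By (4), it contains all unnested graphs of in-degree at most $d$ once $m\ge 2d+2$.

**Theorem 4 (Identifiability of the graph).** *Let $m\ge2$ and $G\in\mathcal G_m$. For generic $\theta$, the matrix $\Sigma$ lies outside the closure of the model of every other graph in $\mathcal G_m$ with at most as many parameters. Thus $G$ is the unique most parsimonious graph in $\mathcal G_m$ that fits $\Sigma$. Moreover, $\theta$ is a rational function of $\Sigma$.*

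The proof is in Appendix E.

**Estimation.** Let $\hat\Sigma$ be the sample covariance of $n$ i.i.d. observations with finite fourth moments. Among the graphs in $\mathcal G_m$ that can fit $\hat\Sigma$ to within $n^{-1/4}$, select one with the fewest parameters, together with such a fit.

Since $\hat\Sigma-\Sigma=O_P(n^{-1/2})$, the true graph qualifies with probability tending to one. By Theorem 4, its competitors with no more parameters stay at a positive distance from $\Sigma$. Hence $G$ is selected with probability tending to one. The fitted parameters converge as well, because the rational inverse of $\Phi$ is continuous at a generic $\Sigma$.

## 6 Examples

**Almost all pairs confounded.** Let each variable $j$ be unconfounded with exactly one other variable $j'$, and let the directed part be any acyclic graph. The sets $N(j)=[p]\setminus\{j'\}$ are pairwise incomparable, so the graph is unnested. Each target has only one pair to draw on, so

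$$\mu=\max_j\big(|\mathrm{pa}(j)|+|\mathrm{pa}(j')|\big).$$

Suppose that the in-degrees are at most two. Then five views identify all coefficients, and six identify the graph within $\mathcal G_6$. This holds for any number of variables, even if every directed edge is part of a bow.

**A nested edge.** Take $c=1$ in Section 4.1. The only constraint is that $y^i-b_it^i$ is uncorrelated with $z$ in all views. The same is true of $t^i-y^i/b_i$. So the graph with the edge $y\to t$ and the unconfounded pair $\{z,t\}$ fits equally well, for any $m$. Theorem 4 therefore fails without the restriction to unnested graphs.

## 7 Discussion and related work

**Scope of the results.** Theorem 1 does not decide the case $m=\mu$, which for $m=1$ contains the classical single-view problem. The threshold concerns all coefficients together, and a particular coefficient may be identifiable with fewer views. Special covariance structures, such as confounding confined to single views, are not generic and are not covered. The estimator of Section 5 is an exhaustive search, and we make no claim about its efficiency.

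**Related work.** The closest works are Heurtebise et al. (2025), Foygel et al. (2012) and Tramontano et al. (2024). The half-trek gap has been narrowed by stronger sufficient conditions (Weihs et al., 2018; Ding and Zhang, 2026). The single-view problem is solved when the directed part is a tree (Gupta and Bläser, 2024).

With an unknown graph, one Gaussian view determines only an equivalence class, even without bows (Nowzohour et al., 2017; Asiaee et al., 2026). Wang and Drton (2023) identify bow-free graphs from non-Gaussianity. Xu et al. (2026) treat latent confounding in the multi-domain setting, where observations are not paired. The use of cross-view covariances to orient an edge goes back at least to twin studies (Heath et al., 1993).

**Origin of the tools.** The reduced Jacobian and the flow bound for one view are due to Foygel et al. (2012). Comparing the degree of a determinant with a weighted matching problem is classical (Murota, 2000). The passage from local to global uniqueness borrows two ideas from rigidity theory: common tangent spaces (Connelly, 2005) and redundancy (Tanigawa, 2015). The preorder $\preceq$ describes the linear symmetries of a zero pattern in Draisma et al. (2013). To our knowledge, the spare-layer argument of Appendix B is new.

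## 8 Conclusion

Correlation across views replaces non-Gaussianity under general confounding. One family of flow problems connects the half-trek condition to the non-Gaussian criterion, and its capacity parameter counts the required views up to one. Within the class of unnested graphs, the same second-order information also determines the graph.

# Appendix

Appendix A collects standard facts and defines the Jacobian. Appendix B bounds its rank. Appendix C proves Theorem 1 and Corollary 2. Appendix D proves Proposition 3, and Appendix E proves Theorem 4.

## A Preliminaries

### A.1 Standard facts

**(F1) Disjoint paths** (Lindström–Gessel–Viennot; see Sullivant et al., 2010). For $|P|=|R|$, the minor $\det A^i_{P,R}$ is a non-zero polynomial in $B^i$ exactly when there are node-disjoint directed paths from $R$ onto $P$.

**(F2) Integrality of flows** (Ahuja et al., 1993). Consider a finite acyclic network with integer capacities and a linear gain. Among all fractional flows of maximum value, the largest gain is attained by an integral flow.

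**(F3) Polynomial maps** (Harris, 1992). Let $\Phi$ be a polynomial map between complex vector spaces. The Zariski closure $\mathcal V$ of its image is irreducible. For generic $\theta$, the point $\Phi(\theta)$ is smooth on $\mathcal V$, and $d\Phi_\theta$ maps onto the tangent space there. The fiber through $\theta$ has dimension $\dim\ker d\Phi_\theta$. If the generic fiber is a single point, then $\Phi$ has a rational inverse on $\mathcal V$.

The proofs allow complex parameters and do not use positive definiteness. Their conclusions hold for generic real parameters too. For dimensions, this follows from the constant rank theorem.

### A.2 The Jacobian

For $\Delta=(\Delta^1,\dots,\Delta^m)$ supported on $D$ and $E$ admissible,

$$d\Phi_\theta(\Delta,E)=A\big(\Delta A\Omega+(\Delta A\Omega)^\top+E\big)A^\top .$$

Let $\Pi$ extract from a symmetric matrix the entries that (2) requires to vanish. Define

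$$J\Delta=\Pi\big(\Delta A\Omega+(\Delta A\Omega)^\top\big).$$

A row of $J$ is an unordered pair $\{(j,i),(k,i')\}$ with $k\notin N(j)$. We call $(j,i)$ and $(k,i')$ its *ends*. The columns form blocks $(j,i)$, each with one column for every $q\in\mathrm{pa}(j)$. A row vanishes outside the blocks of its ends, and its entry in column $q$ of block $(j,i)$ is

$$\sum_{a\in N(k),\;a<j}A^i_{qa}\,\Omega^{ii'}_{ak}. \tag{5}$$

By (F3), $\dim\mathcal F=m|D|-\operatorname{rank}J$ generically.

Since $U=I+(B-\tilde B)A$, we have $\mathcal F_{\mathrm{NG}}=B+\mathcal K$, where

$$\mathcal K=\{\Delta:(\Delta^iA^i)_{ja}=0\text{ for all } i,\ j \text{ and } a\in R_j\}.$$

Equation (5) shows that $\mathcal K\subseteq\ker J$. By (F1), the matrix $A^i_{\mathrm{pa}(j),R_j}$ has generic rank $r_j$. Hence, generically,

$$\dim\mathcal K=m\,(|D|-f(\infty)). \tag{6}$$

## B The rank of the Jacobian

Let $s(i,i')\in[m]$ be congruent to $i+i'$ modulo $m$, and call it the *layer* of the row $\{(j,i),(k,i')\}$. Each unconfounded pair $\{j,k\}$ has $m$ layers of $m$ rows. Within a layer, each $(j,i)$ and each $(k,i')$ is an end of exactly one row.

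**Lemma 5.** *The rank of $J$ is at most $m f(m)$. Fix a node $k_0$, and delete layer $1$ of every unconfounded pair containing $k_0$. The remaining matrix has generic rank at least $m f(m-1)$.*

**Step 1: a layered network.** Refine the network of Section 4.2 as follows. Between the pair $\{j,k\}$ and the nodes $(j,a)$, insert $m$ parallel *slots* $(j,k,s)$, $s\in[m]$, each of capacity one. Every such slot leads to all $(j,a)$ with $a\in N(k)$ and $a<j$. Insert slots $(k,j,s)$ in the same way for the target $k$. For $c\le m$, the maximum flow is still $f(c)$.

**Step 2: terms of a minor are flows.** Expand a minor of $J$ of size $\ell$ along its column blocks. This gives a sum over *assignments* of each row to one of its ends, in which each block receives as many rows as it has columns. An assignment contributes $\pm\prod_{j,i}\delta_{j,i}$, where $\delta_{j,i}$ is the determinant within block $(j,i)$.

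Suppose that this block has columns $P\subseteq\mathrm{pa}(j)$. Let $Z\subseteq[p]\times[m]$ be the set of other ends of the rows assigned to it. By (5) and the Cauchy–Binet formula,

$$\delta_{j,i}=\sum_{R}\det A^i_{P,R}\,\det\Omega_{R\times\{i\},\,Z}. \tag{7}$$

Expand the last determinant as well. A *term* of the minor consists of an assignment and one non-zero summand for each block. Such a summand matches each $(k,i')\in Z$ to a node $a\in N(k)$, bijectively onto $R$. By (F1), we can choose disjoint paths from $R$ onto $P$.

For each row, send $1/m$ units through the pair $\{j,k\}$, the slot $(j,k,s(i,i'))$, and the path starting at $(j,a)$. For fixed $i$, each slot and each node $(j,a)$ is used at most once, so all unit capacities are respected. The load on a pair is its number of rows in the minor divided by $m$, which is at most $m$.

Thus every term gives a fractional flow of value $\ell/m$ with $c=m$. A non-zero minor must have $\ell\le mf(m)$, which proves the upper bound.

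**Step 3: weights.** Introduce an indeterminate $\tau$ and substitute

$$\Omega^{ii'}_{ab}=\omega^{ii'}_{ab}\;\tau^{-2s(i,i')\max(a,b)},$$

where $\omega$ is an admissible matrix of indeterminates. This preserves symmetry. Multiply each row in layer $s$ of the pair $\{j,k\}$ by $\tau^{s(2\max(j,k)-1)}$. The summand $a$ of (5) then has degree $s\,\gamma(j,k,a)$ in $\tau$, where

$$\gamma(j,k,a)=2\max(j,k)-1-2\max(a,k).$$

Because $a<j$, we have $\gamma\ge1$ if $j>k$, and $\gamma=-1$ if $j<k$.

Give the arc from $(j,k,s)$ to $(j,a)$ the gain $s\,\gamma(j,k,a)$, and give all other arcs gain zero. The degree of a term is then $m$ times the gain of its flow. We say that the later node of a pair *prefers* higher layers, and that the earlier node prefers lower layers.

**Step 4: choice of the minor.** Take $c=m-1$ and remove the slots of the deleted layers. Each pair keeps at least $m-1$ slots for each target, so the maximum flow is $f(m-1)$. Call a flow *optimal* if it has this value and, subject to that, the largest gain. Every optimal flow, fractional or not, has the following property.

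> **(P)** If the slot $(j,k,s)$ carries flow, then every remaining slot $(j,k,s')$ that $j$ prefers to it is full.

Otherwise, we could divert some flow through $(j,k,s')$ to the same node $(j,a)$ and increase the gain.

By (F2), there is an integral optimal flow $\varphi$. Let $g$ be its gain, and let $t_{jk}$ be the amount that it sends from $\{j,k\}$ to the target $j$. By (P), if $j<k$, then $j$ uses the $t_{jk}$ lowest remaining layers of the pair and $k$ uses the $t_{kj}$ highest. Since $t_{jk}+t_{kj}\le m-1$, these two sets are disjoint. If the pair does not contain $k_0$, at least one unused layer lies between them.

Select all rows of the used layers. In each block $(j,i)$, select the columns $q$ for which $\varphi$ uses the arc from $(j,q)$ to the sink. This defines a minor of size $mf(m-1)$. Its *intended* assignment gives every row of a layer used by $j$ to its end at $j$.

**Step 5: only the intended assignment can reach degree $mg$.** The flow of any term of this minor avoids the removed slots and puts load $t_{jk}+t_{kj}\le m-1$ on each pair. Its value is $f(m-1)$. The degree of the term is therefore at most $mg$, with equality only if its flow is optimal. Suppose that it is optimal.

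First, consider a pair that does not contain $k_0$. Its unused layer has no rows in the minor, so both slots of that layer are empty. By (P), neither node receives a row from the far side of that layer. All rows of the pair are thus assigned as intended.

Next, consider a pair $\{j,k_0\}$. The total flow to $j$ is fixed by the number of selected columns, and all other pairs containing $j$ are assigned as intended. So $j$ receives exactly $t_{jk_0}$ units from this pair. This is an integer, so (P) shows that its $t_{jk_0}$ most preferred slots are full and the others are empty. These rows are assigned as intended too.

**Step 6: the intended assignment has no cancellation.** Fix a block $(j,i)$ under the intended assignment. The paths of $\varphi$ with target $j$ define a set $R$ and a bijection $\beta:Z\to R\times\{i\}$. By (F1), $\det A^i_{P,R}\ne0$. We claim that the monomial $\prod_{z\in Z}\Omega_{\beta(z),z}$ has a non-zero coefficient in (7).

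The monomial determines the multiset of its indices. Since $Z$ is fixed, it determines $R$. Because $\Omega$ is symmetric, however, several bijections may give the same monomial.

The arrows $z\to\beta(z)$ form disjoint paths and cycles, and the monomial determines these up to orientation. Every path must start at its only node outside $R\times\{i\}$, so only cycles can be reversed. Reversing a cycle composes $\beta$ with the square of a permutation, which preserves the sign. All these bijections therefore contribute with the same sign, which proves the claim.

It follows that the degree of $\delta_{j,i}$ is at least the gain that $\varphi$ collects at the target $j$. So $\prod_{j,i}\delta_{j,i}$ has degree at least $mg$. By Step 5, every other assignment has degree less than $mg$. The minor is a non-zero polynomial. ∎

## C Proof of Theorem 1 and Corollary 2

Part (a) follows from (6) and Lemma 5. Part (b) follows from (a), since $f(m)<f(\infty)$ when $m<\mu$.

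For part (c), let $m>\mu$, so that $f(m-1)=f(m)=f(\infty)$. For generic $\theta$, Lemma 5 and (6) give two properties.

- **(G1)** $\ker J=\mathcal K$.
- **(G2)** For every node $k$, the image of $J$ contains no non-zero vector supported on layer $1$ of the pairs containing $k$.

Property (G2) holds because deleting these rows does not lower the rank, and hence does not enlarge the kernel.

**Step 1: a tangency condition.** Let $\tilde B$ be any element of $\mathcal F$. Put $\tilde A=(I-\tilde B)^{-1}$, $U=\tilde A^{-1}A$ and $M=U^{-1}$. The linear space of matrices $\tilde AE\tilde A^\top$, with $E$ admissible, is contained in $\mathcal V$ and contains $\Sigma$. It therefore lies in the tangent space of $\mathcal V$ at $\Sigma$, which by (F3) is the image of $d\Phi_\theta$. Multiplying by $A^{-1}$ on the left and $A^{-\top}$ on the right gives

$$\Pi(MEM^\top)\in\operatorname{im}J\qquad\text{for every admissible }E. \tag{8}$$

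We now prove, by induction on $k=0,\dots,p$, the following claim:

> If $\tilde B\in\mathcal F$ agrees with $B$ in all rows after $k$, in every view, then $B-\tilde B\in\mathcal K$.

The case $k=0$ is trivial, and the case $k=p$ is part (c). Let $k\ge1$, take such a $\tilde B$, and put $C=[p]\setminus N(k)$.

**Step 2: a block of $U$ vanishes.** Each $U^i$ is unit lower triangular, and its rows after $k$ are those of the identity. The same holds for $M^i$. In particular, for $a\ge k$, column $a$ of $M^i$ is the unit vector $\mathbf 1_a$.

Fix a view $i$ and a node $a\in N(k)$ with $a<k$. Choose $i'$ with $s(i,i')=1$. Let $E$ have ones at position $((a,i),(k,i'))$ and at its transpose, and zeros elsewhere. This matrix is admissible.

The vector $\Pi(MEM^\top)$ has the entry $M^i_{ja}$ in row $\{(j,i),(k,i')\}$ for $j\in C$, and vanishes in all other rows. By (8) and (G2), it is zero.

Together with the form of the columns $a\ge k$, this gives $M^i_{C,N(k)}=0$ for all $i$. The inverse of a block triangular matrix is block triangular, so

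$$U^i_{C,N(k)}=0,\qquad U^i_{C,C}\text{ is invertible}. \tag{9}$$

**Step 3: correcting row $k$.** Since $\tilde B\in\mathcal F$, equation (9) gives, for all $i,i'$,

$$0=\big(U^i\Omega^{ii'}U^{i'\top}\big)_{k,C}=\big(U^i\Omega^{ii'}\big)_{k,C}\,\big(U^{i'}_{C,C}\big)^\top .$$

Hence $(U^i\Omega^{ii'})_{k,C}=0$. Let $\Delta$ equal $B-\tilde B$ in row $k$ of every view, and zero elsewhere. As $\Omega^{ii'}_{k,C}=0$, we obtain $(\Delta^iA^i\Omega^{ii'})_{k,C}=0$. This says that $J\Delta=0$, so $\Delta\in\mathcal K$ by (G1).

Replacing $\tilde B$ by $\tilde B+\Delta$ changes only row $k$ of each $U^i$, which becomes $\mathbf 1_k^\top$. The constraints involving $k$ still hold, because (9) gives

$$\big(\Omega^{ii'}U^{i'\top}\big)_{k,C}=\Omega^{ii'}_{k,N(k)}\big(U^{i'}_{C,N(k)}\big)^\top=0 .$$

So $\tilde B+\Delta$ lies in $\mathcal F$ and agrees with $B$ in all rows after $k-1$. By induction, $B-\tilde B-\Delta\in\mathcal K$. Therefore $B-\tilde B\in\mathcal K$. ∎

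**Proof of Corollary 2.** The coordinate $\Delta^i_{jq}$ vanishes on $\mathcal K$ exactly when deleting row $q$ lowers the rank of $A^i_{\mathrm{pa}(j),R_j}$. By (F1), this is generically the path condition in (i). Part (i) now follows from Theorem 1(c) and the inclusion $\mathcal F_{\mathrm{NG}}\subseteq\mathcal F$.

If $f(\infty)=|D|$, then $\mathcal K=0$, and (ii) follows from parts (b) and (c). If $f(1)=|D|$, then $f(\infty)=|D|$ and $\mu\le1$, which gives (iii). ∎

## D Proof of Proposition 3

The graph of Section 4.1 has $f(c')=\min(c',c)$ and $|D|=c$, so $\mu=c$. By (3), its coefficients are generically identifiable with $c$ views.

For the second graph, take disjoint sets $S$ and $T$ of $c+1$ nodes each. Add $c(c+1)-1$ roots that point to every node of $S$, and one further root that points to every node of $T$. Let the unconfounded pairs be exactly those with one node in $S$ and one in $T$.

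There are $c(c+1)^2$ directed edges and $(c+1)^2$ unconfounded pairs, so $f(c-1)<|D|$. Fix a perfect matching between $S$ and $T$. Give one use of each matched pair to its node in $T$, and all remaining uses of all pairs to their nodes in $S$. With one-node paths, this is a $c$-routing of size $|D|$. Hence $\mu=c$.

Now let $m=c$. The equations $J\Delta=0$ read

$$\Delta^i_j\cdot\alpha^{ii'}_k+\beta^{ii'}_j\,\Delta^{i'}_k=0,\qquad j\in S,\ k\in T,\ i,i'\in[c].$$

Here $\alpha_k^{ii'}\in\mathbb R^{c(c+1)-1}$ collects the covariances of $e_k^{i'}$ with the parents of $S$ in view $i$. The scalar $\beta_j^{ii'}$ is the covariance of $e^i_j$ with the parent of $T$ in view $i'$.

For fixed $i$, the $c(c+1)$ vectors $\alpha_k^{ii'}$ generically satisfy a single linear relation $\sum_{k,i'}w_k^{ii'}\alpha_k^{ii'}=0$. The equations can therefore be solved for $\Delta_j^i$ whenever

$$\sum_{i'}\beta_j^{ii'}\sum_{k\in T}w_k^{ii'}\Delta_k^{i'}=0 .$$

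For each $i'$, choose a non-zero vector $(\Delta_k^{i'})_{k\in T}\in\mathbb R^{c+1}$ orthogonal to the $c$ vectors $w^{1i'},\dots,w^{ci'}$. All these conditions then hold. Thus $\ker J\neq0$ generically, and $\mathcal F$ has positive dimension. ∎

## E Proof of Theorem 4

**Step 1: one view is redundant.** Let $G$ be unnested, and suppose that row $j$ of $\Delta^i$ is non-zero. If its last non-zero entry is at the parent $q$, then $(\Delta^iA^i)_{jq}=\Delta^i_{jq}\ne0$. Since $G$ is unnested, $q\in R_j$. Hence $\mathcal K=0$ and $f(\infty)=|D|$.

We claim that every $G\in\mathcal G_m$ has a generically injective Jacobian with $m-1$ views. If $\mu\le m-2$, this follows from Lemma 5. If $G$ is bow-free, evaluate at $B=0$ and $\Omega=I$. For each edge $q\to j$, the row $\{(j,i),(q,i)\}$ of $J\Delta$ then equals $\Delta^i_{jq}$.

A bow-free graph also has $\mu\le1$, since each edge can be routed through its own pair. So $m>\mu$ for all $G\in\mathcal G_m$. By Theorem 1(c) and (F3), $\Phi$ has a rational inverse on the closure $\mathcal V_G$ of its image. In particular, $\dim\mathcal V_G$ is the number of parameters.

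As there are finitely many graphs, it suffices to prove the following. If $\tilde G\in\mathcal G_m$ has no more parameters than $G$ and $\mathcal V_G\subseteq\mathcal V_{\tilde G}$, then $\tilde G=G$. We mark all objects attached to $\tilde G$ with a tilde.

**Step 2: the bidirected parts are isomorphic.** By irreducibility and dimension, $\mathcal V_G=\mathcal V_{\tilde G}$. The relation $\Phi(\theta)=\tilde\Phi(\tilde\theta)$ therefore defines a birational map between the parameters, which commutes with permutations of the views. Choose $\theta$ generic. Then $\tilde\theta$ is generic, and the matrices $M^i=(I-B^i)\tilde A^i$ all have the same zero pattern.

The argument for (8) applies to every $E$ that is admissible for $\tilde G$. For $b\in\tilde N(a)$, let $E$ have ones at position $((a,1),(b,2))$ and at its transpose. We obtain $\Pi(MEM^\top)=J\Delta$ for some $\Delta$, and this vector is supported on the rows between views 1 and 2.

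The rows that avoid view 1 form an injective Jacobian for the other $m-1$ views, so $\Delta^i=0$ for $i\ne1$. Exchanging views 1 and 2 gives $\Delta=0$. Thus $M^1_{ja}M^2_{kb}=0$ whenever $k\notin N(j)$.

From now on, fix a view and drop its index. Since the zero patterns agree,

$$M_{ja}\ne0,\quad M_{kb}\ne0,\quad b\in\tilde N(a)\quad\Longrightarrow\quad k\in N(j). \tag{10}$$

As $M$ is invertible, there is a permutation $\sigma$ with $M_{\sigma(a),a}\ne0$ for all $a$. By (10), $\sigma$ maps $\tilde H$ into $H$, so $|\tilde H|\le|H|$. Exchanging the two graphs gives equality, so $\sigma$ is an isomorphism from $\tilde H$ to $H$. Applying (10) with $k=\sigma(b)$ now yields

$$M_{ja}\ne0\quad\Longrightarrow\quad\sigma(a)\preceq j. \tag{11}$$

**Step 3: $M$ is the identity.** Number the nodes in a causal order of $\tilde G$. We show by downward induction that column $b$ of $M$ is $\mathbf 1_b$, which forces $\sigma(b)=b$. Assume this for all later nodes. Column $b$ of the identity $I-B=M(I-\tilde B)$ then gives

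$$M_{bb}=1,\qquad M_{jb}=\tilde B_{jb}-B_{jb}\quad(j\ne b).$$

By (11), $\sigma(b)\preceq b$. Also $\sigma(b)\le b$, since $\sigma$ fixes the later nodes. If $\sigma(b)<b$, then $\tilde B_{\sigma(b),b}=0$, and so $B_{\sigma(b),b}\ne0$. This is an edge of $G$ between comparable nodes, which is excluded. Hence $\sigma(b)=b$.

Now suppose that $M_{jb}\ne0$ for some $j\ne b$. Then $b\preceq j$ by (11), so $B_{jb}=0$ and $\tilde B_{jb}\ne0$. In particular $j>b$, and the isomorphism $\sigma$ fixes both $b$ and $j$. Therefore $\tilde N(b)\subseteq\tilde N(j)$. The edge $b\to j$ of $\tilde G$ then joins comparable nodes, which is also excluded. This completes the induction.

We conclude that $\sigma$ is the identity and that $\tilde B=B$. The first fact gives $\tilde H=H$. The second gives $\tilde D=D$, because both parameters are generic. ∎
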